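# Heavy-Tailed Mean Estimation: Sufficient Statistics and the Memory Cost of Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a random vector with finite covariance can be estimated with Gaussian-like confidence bounds. Whether a streaming algorithm with memory linear in the dimension $d$ can do this has been open. We show that it cannot, and we determine the memory required: in the high-confidence regime it is $d+r^2$ bits up to one logarithmic factor, where $r$ is the effective rank of the covariance. The lower bound holds for arbitrary randomized algorithms and arbitrarily large samples. Both bounds can be phrased in terms of Burkholder functions defined on the statistic that the estimator stores.

We also give a one-pass estimator that stores $O(d)$ numbers, is sub-Gaussian whenever $r\le\sqrt d$, and improves the confidence term of clipped stochastic gradient descent throughout the range $1\ll r\ll d$.

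## 1 Introduction

An estimator of the mean should be cheap to maintain, and it should rarely be far off. The sample mean needs only a running sum, but for heavy-tailed data its error grows polynomially in $1/\delta$, where $\delta$ is the failure probability. This paper asks how much more must be remembered to make $\delta$ exponentially small.

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with mean $\mu$ and covariance $\Sigma$, where $\|\Sigma\|\le\sigma^2$ and $\operatorname{tr}\Sigma\le r\sigma^2$. Write $k=\log(1/\delta)$. Lugosi and Mendelson (2019) showed that these assumptions suffice for the *sub-Gaussian rate*
$$\|\widehat\mu-\mu\|^2\le C\sigma^2\,\frac{r+k}{n}\qquad\text{with probability at least }1-\delta. \tag{1}$$
Their estimator stores about $k$ batch means. So do its polynomial-time successors (Hopkins, 2020; Cherapanamjeri et al., 2019; Depersin and Lecué, 2022).

Methods that store a bounded number of vectors have fallen short of (1). For clipped stochastic gradient descent (SGD), Tsai et al. (2022) obtained $rk$ in place of $r+k$. Das et al. (2024), building on Catoni and Giulini (2018), improved this to $r+\sqrt r\,(k+\log\log n)$, up to lower-order terms. These works leave open whether a streaming method with linear memory can reach (1).

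We answer this question. The table omits constants. Its last row is for $k\ge r$ and $r\le S\ll r^2$.

| Estimator | Memory | $n\lVert\widehat\mu-\mu\rVert^2/\sigma^2$ |
|---|---|---|
| Median-of-means methods | $dk$ numbers | $r+k$ |
| Clipped SGD | $d$ numbers | $r+\sqrt r\,(k+\log\log n)$ |
| Theorem 1, for any $s$ | $d+s^2$ numbers | $r+k+kr/s$ |
| Any estimator (Theorem 2) | $S$ bits | at least $k\,(r^2/S)^{1/5}/\log(r^2/S)$ |

Thus $d+r^2$ is the threshold for (1). When $r=d$, the memory must be quadratic in the dimension, although the object being estimated is a single vector. We know of no earlier superlinear memory lower bound for this problem, and of no earlier estimator attaining (1) with $O(d+r^2)$ memory.

Our focus on stored statistics follows the treatment of memory in online learning by Foster, Rakhlin and Sridharan (2018). They certify a guarantee by a *Burkholder function*: a function of the stored statistic that starts below zero, dominates the target, and does not increase on average under mean-zero steps. Such a function yields an algorithm, and in many cases an algorithm forces such a function to exist.

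Both directions have analogues here. For the upper bound, a Burkholder function of a low-dimensional sketch decides which samples enter a $d$-dimensional sum. For the lower bound, we attach an approximate Burkholder function to the memory states of an arbitrary estimator. Its failure of concavity is controlled by the number of states, so few states cannot support high confidence.

## 2 Problem Setup and Stored Statistics

Fix an integer $1\le r\le d$. Let $\mathcal P(\sigma,r,B)$ be the set of laws on $\mathbb R^d$ with
$$\|\Sigma\|\le\sigma^2,\qquad \operatorname{tr}\Sigma\le r\sigma^2,\qquad \|\mu\|\le B\sigma .$$
We allow $B=\infty$ and always assume $k\ge1$. An estimator is *$(\Delta,\delta)$-accurate* on this class if $\mathbb P(\|\widehat\mu-\mu\|>\Delta)\le\delta$ for each law in it. The estimator may depend on $n$, $\delta$ and the parameters of the class.

**Definition 1.** An *$S$-bit estimator* draws a seed $\omega$ independently of the data. Starting from a fixed $\zeta_0$, it maintains
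$$\zeta_t=F_t(\zeta_{t-1},X_t,\omega)\in\{0,1\}^S,$$
and it returns $\widehat\mu=F(\zeta_n,\omega)$. The maps $F_t$ and $F$ are arbitrary measurable functions.

This definition charges nothing for computation or randomness, which strengthens the lower bound. Our own estimator counts its random bits as part of its memory. We first describe it with real registers. Appendix B shows that $O(\log(ndB))$ bits per register suffice.

**Additional notation.** Vector norms are Euclidean, matrix norms are spectral, and logarithms are natural. We write $\gamma$ for the standard Gaussian measure on the space at hand and $\mathrm{KL}$ for relative entropy.

## 3 Burkholder Functions and Sample Selection

In online learning, the forecaster keeps a Burkholder function from increasing by choosing its prediction. An estimator can do the same by declining a sample.

Let $T_1,\dots,T_m$ be independent copies of a statistic $T$ with values in a vector space, and let $U,V$ be real functions on that space. The *selection rule* starts at $\tau=0$. At step $t$ it keeps $T_t$, replacing $\tau$ by $\tau+T_t$, exactly when $U(\tau+T_t)\le U(\tau)$.

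**Lemma 1.** Suppose that:

- $1^\circ$ $U(0)\le0$.
- $2^\circ$ $U\ge V$.
- $3^\circ$ $\mathbb P\big(U(\tau+T)>U(\tau)\big)\le1/32$ for every $\tau$ reachable in fewer than $m$ steps.

Then the final statistic always satisfies $V(\tau)\le0$. With probability at least $1-e^{-m}$, more than $m/2$ samples are kept.

**Proof.** The first claim holds because $U$ never increases. By $3^\circ$ and independence, any given $\lceil m/2\rceil$ samples are all declined with probability at most $32^{-m/2}$. There are at most $2^m$ such sets, and $2/\sqrt{32}<1/e$. ∎

So a one-step estimate with constant probability gives exponential confidence. We apply this to the function that certifies martingale type 2 of Euclidean space; compare Example 3 of Foster et al. (2018) and the potential of Blackwell (1956).

**Example 1 (Averaging around a known center).** Let $D=C_0m$ for an absolute constant $C_0$. Let $\xi\in\mathbb R^D$ satisfy $\|\mathbb E\xi\|\le30$ and $\operatorname{Cov}\xi\preceq3I$. Choose a constant $K$ with $62K+3C_0+900\le K^2/32$, and set
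$$T=(\xi,1),\qquad U(R,j)=V(R,j)=\|R\|^2-K^2mj .$$
Every reachable state has $\|R\|\le Km$. The increment of $U$ is $2\langle R,\xi\rangle+\|\xi\|^2-K^2m$, and
$$\mathbb E\big[\,2|\langle R,\xi\rangle|+\|\xi\|^2\,\big]\le62Km+3D+900\le K^2m/32 .$$
Markov's inequality gives $3^\circ$. Hence, with probability at least $1-e^{-m}$, the average of the kept vectors has norm at most $\sqrt2K$.

The example requires the center to be known already, so it seems useless for estimation. However, it is enough to know the center of a *sketch* of the data.

## 4 The Estimator

Fix an integer $s\ge1$. After batching and rescaling, we will have i.i.d. vectors $Z_1,Z_2,\dots\in\mathbb R^d$ with
$$\mathbb EZ=\mu,\qquad \operatorname{Cov}Z\preceq I,\qquad \operatorname{tr}\operatorname{Cov}Z\le s. \tag{2}$$
We divide this stream into windows of length $O(s)$. Each window produces an estimate, and the estimates are combined by a vote.

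### 4.1 One Window

Let $m=18s$ and $D=C_0m$, with $C_0$ as in Appendix A.1. Draw $\Pi\in\mathbb R^{D\times d}$ whose entries are $2m$-wise independent uniform signs divided by $\sqrt D$. This takes a seed of $O(s\log(sd))$ bits.

1. **Locate the sketch.** Store $\Pi Z$ for the first $4D$ vectors of the window. For each $v$ in a fixed $1/2$-net of the unit sphere of $\mathbb R^D$ of size at most $5^D$, let $\operatorname{med}_v$ be a median of the values $\langle\Pi Z,v\rangle$. Let $y$ minimize $\max_v|\langle y,v\rangle-\operatorname{med}_v|$.
2. **Select.** On the next $m$ vectors, run the rule of Example 1 with $\xi=\Pi Z-y$. Return the average of the kept vectors $Z\in\mathbb R^d$, or $0$ if none is kept.

The first step stores $O(s^2)$ numbers, and the second stores $O(d+s)$.

**Proposition 1.** Under (2), the output of a window is within $\Delta_0:=2K+43$ of $\mu$ with probability at least $1-e^{-16s}$.

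The selection depends on $\Pi$, so it could in principle hide a large error in the kernel of $\Pi$. But every possible selection has its error in one $m$-dimensional subspace, which is independent of $\Pi$. With high probability $\Pi$ nearly preserves all lengths in that subspace.

### 4.2 Combining Windows

Storing all the window outputs could cost too much. Instead we keep a counter $W$, initially zero, and one vector $c$. When an output $x$ arrives, we set
$$(W,c)\leftarrow\begin{cases}\Big(W+1,\ \dfrac{Wc+x}{W+1}\Big)&\text{if }W=0\text{ or }\|x-c\|\le4\Delta_0,\\[2mm] (W-1,\ c)&\text{otherwise.}\end{cases}\tag{3}$$
This is the majority vote of Boyer and Moore (1991), with an averaging step added because closeness is not transitive. Its analysis uses a second function of the stored statistic.

**Proposition 2.** Let $U(W,c)=W\min\{\|c-\mu\|/\Delta_0-2,\ 3\}$. An update with $\|x-\mu\|\le\Delta_0$ decreases $U$ by at least $1$. Any other update increases $U$ by at most $7$. If $U<0$, then $\|c-\mu\|<2\Delta_0$.

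The two propositions give our upper bound.

**Theorem 1.** There is an absolute constant $C$ such that, for every integer $s\ge1$ and every $n\ge Ck$, a one-pass estimator storing $O(d+s^2)$ numbers is $(\Delta,\delta)$-accurate on $\mathcal P(\sigma,r,\infty)$ with
$$\Delta^2=\frac{C\sigma^2}{n}\Big(r+k+\frac{kr}{s}\Big).$$
For $2\le B<\infty$, the same guarantee holds on $\mathcal P(\sigma,r,B)$ with $O((d+s^2)\log(ndB))$ bits.

**Corollary 1.** The rate (1) is attainable with $O(d+\min\{r,k\}^2)$ numbers. With $O(d)$ numbers one can attain
$$\Delta^2=O\Big(\frac{\sigma^2}{n}\Big(r+k+\frac{kr}{\sqrt d}\Big)\Big).$$

These are the choices $s=\lceil\min\{r,k\}\rceil$ and $s=\lceil\sqrt d\,\rceil$. In the second bound the coefficient of $k$ is $1+r/\sqrt d$, compared with $\sqrt r$ for clipped SGD. At $r=\sqrt d$ it is smaller by a factor of order $d^{1/4}$.

**Implementation.** Only the computation of $y$ takes more than polynomial time. It can be replaced by the estimator of Hopkins (2020) or Cherapanamjeri et al. (2019), run on $O(s)$ stored sketches. This changes only the constants in the error and in the size of the stored statistic.

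**Related work.** Subspace embeddings were introduced by Sarlós (2006), and used in streams with limited independence by Clarkson and Woodruff (2009). Our bound on the sketched covariance follows the blocking argument of Cohen et al. (2016). Boosting confidence by aggregating independent estimates goes back to Nemirovski and Yudin (1983); see also Minsker (2015).

## 5 Necessary Conditions

We now show that the quadratic term in the memory cannot be removed.

**Theorem 2.** Let $\lambda\ge2$ be an integer, let $n\ge k\ge24r/\lambda$, and put
$$w=\min\Big\{\lambda,\ \Big\lceil\frac{24\,n\log(2\lambda)}{k}\Big\rceil\Big\}.$$
Suppose that $r\ge w^2\lambda^2$ and $S\le r^2/(2w^2\lambda^3)$. Then every $S$-bit estimator that is $(\Delta,\delta)$-accurate on $\mathcal P(\sigma,r,\sqrt r)$ satisfies
$$\Delta^2\ge\frac{\lambda}{6144\log(2\lambda)}\cdot\frac{\sigma^2k}{n}.$$

Since $w\le\lambda$, the conditions on $r$ and $S$ hold for *every* $n\ge k$ once $r\le S\le r^2/(2\lambda^5)$. When $n=O(k)$, one can take $\lambda$ as large as $(r^2/S)^{1/3}$, up to logarithms.

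**The hard family.** By scaling take $\sigma=2$, and work in $\mathbb R^r\subseteq\mathbb R^d$. Set
$$\theta=\sqrt{\lambda/w},\qquad p=\min\Big\{1,\frac{kw}{24\,n\log(2\lambda)}\Big\},\qquad q=\Big\lfloor\frac{r}{w^2\lambda^2}\Big\rfloor,\qquad b=qw .$$
Let $\alpha$ equal $\theta(1-w)$ with probability $1/(\lambda w)$, and $\theta$ otherwise. We call the first value an *outlier*.

For $u\in\mathbb R^r$, let $Q_u$ be the law of $\alpha u+g$, where $g$ is an independent standard Gaussian vector. A sample from $P_u$ is *active* with probability $p$, in which case it is $p^{-1/2}$ times a draw from $Q_u$. Otherwise it is zero. Note that $Q_0=\gamma$ and that $P_0$ has mean zero. The symbol $\mathbb E_u$ denotes an average over $u\sim N(0,I/r)$.

One outlier among $w$ active samples exactly cancels their drift. We choose the parameters so that this cancellation persists through the whole stream with probability much larger than $\delta$. The direction $u$ then still shows in the second moments. The next lemma limits how much of this a short description of $b$ samples can capture. We view those samples as the rows of a matrix $G\in\mathbb R^{b\times r}$.

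**Lemma 2.** There is a function $\psi$ on $\mathbb R^{b\times r}$ with $\int\psi\,d\gamma=0$ such that, for every set $A$ with $\gamma(A)>0$,
$$\mathbb E_u\log\frac{\gamma(A)}{Q_u^{\otimes b}(A)}\le q\log(2\lambda)+\frac q2+\frac\lambda r\log\frac1{\gamma(A)}+\mathbb E_\gamma[\psi\mid A].\tag{4}$$
Consequently, every partition $(A_i)$ into at most $2^S$ sets satisfies
$$\mathbb E_u\sum_i\gamma(A_i)\log\frac{\gamma(A_i)}{Q_u^{\otimes b}(A_i)}\le\kappa:=3q\log(2\lambda).\tag{5}$$

The essential feature is the factor $\lambda/r$: each stored bit contributes at most this much to the exponent of the failure probability.

**The Burkholder function of an estimator.** Condition on the seed and on which samples are active. Neither depends on $u$. Divide the active samples into $J$ consecutive blocks of size $b$, padding the last block with samples that the estimator ignores. Let $z_j$ be the memory state just before the first sample of block $j+1$, and let $z_J$ be the final state. Define
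$$V(z)=-k\cdot\mathbf 1\{\|F(z,\omega)\|>\Delta\},\qquad U_j(z)=\mathbb E_u\log\mathbb E_{P_u}\big[e^{V(z_J)}\,\big|\,z_j=z\big].$$
The inner expectation refers to running the estimator onward from state $z$.

**Lemma 3.** If the estimator is $(\Delta,\delta)$-accurate with $\Delta^2<\theta^2p/32$, then:

- $1^\circ$ $\mathbb E\,U_0(z_0)\le(\log2-k)/2$, averaging over the seed and the active set.
- $2^\circ$ $U_J=V$.
- $3^\circ$ $\mathbb E_{P_0}[U_j(z_j)\mid z_{j-1}=z]\le U_{j-1}(z)+\kappa$ for every $1\le j\le J$ and every state $z$.

The function $U_j$ records the behavior of the estimator under the alternatives, but we follow it along the mean-zero stream. On that stream the estimator learns nothing about $u$, so the same one-step bound applies to every block. Iterating $3^\circ$ amounts to the chain rule for relative entropy, and it proves Theorem 2.

Combining the two theorems answers the question of the introduction.

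**Corollary 2 (Memory of sub-Gaussian estimation).** Fix a sufficiently large constant $C$. Let $k\ge r$, $n\ge Ck$ and $9\sqrt r\le B<\infty$. The least number of bits $S^\star$ with which (1) can be attained on $\mathcal P(\sigma,r,B)$ satisfies
$$c_1\,(d+r^2)\le S^\star\le c_2\,(d+r^2)\log(ndB),$$
where $c_1,c_2>0$ depend only on $C$.

**Related work.** Memory lower bounds for statistical problems usually concern expected error or a constant failure probability (Steinhardt and Duchi, 2015; Raz, 2016; Dagan and Shamir, 2018; Sharan et al., 2019). At constant failure probability the sample mean already attains (1), so here the obstruction lies in the error exponent. Hiding a moment-matched law in a random direction is the construction of Diakonikolas et al. (2017). Lemma 2 is akin to reverse hypercontractivity (Borell, 1982). Chakrabarti and Regev (2012) also use the fact that a large Gaussian set has many nearly Gaussian projections. The coupling in our proof is of the kind studied by Bai et al. (2023).

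## 6 Further Consequences

### 6.1 Several Passes

Rereading the data helps only in proportion to the number of passes.

**Proposition 3.** Theorem 2 holds for estimators that make $L$ passes over the stream with $S$ bits of memory, provided that $LS\le r^2/(2w^2\lambda^3)$.

In particular, when $r=d\le k$, polylogarithmically many passes with nearly linear memory cannot attain (1).

### 6.2 Stochastic Convex Optimization

The objective $f(x)=\frac12\mathbb E\|x-X\|^2$ has condition number one and minimizer $\mu$. Its stochastic gradient $x-X$ has covariance $\Sigma$. Any stochastic gradient method whose entire state occupies $S$ bits is therefore an estimator in the sense of Definition 1.

Take $r=d\le k$ and $S=d\operatorname{polylog}d$. By Theorem 2, such a method must exceed the sub-Gaussian distance to the minimizer by a factor $d^{1/10}/\operatorname{polylog}d$ on some instance. This applies to every choice of clipping, momentum, averaging or diagonal preconditioning that fits in this memory.

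## 7 Discussion

**Below the threshold.** We have located the threshold for (1), but not the exact loss below it. Take $r=d\le k$ and ignore logarithms. With $S\ge d$ bits, the squared error exceeds (1) by a factor between $(d^2/S)^{1/5}$ and $(d^2/S)^{1/2}$. The lower exponent improves to $1/3$ when $n=O(k)$. The exact memory requirement for $k\ll r$ also remains open.

**Unknown scale and randomness.** Like tuned clipped SGD, our estimator uses bounds on $\|\Sigma\|$ and $\operatorname{tr}\Sigma$. It also uses a random sketch. We do not know whether $O(d+r^2)$ numbers suffice without them.

**Other norms.** Lemma 1 is not specific to Euclidean space. Extending Theorem 1 to other norms would need a suitable Burkholder function and a substitute for the subspace embedding.

## A Proofs

### A.1 Proofs from Section 4

We use the following standard moment bound. There is an absolute integer $C_0$ such that, for even $m$, $D=C_0m$ and every unit vector $x$,
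$$\mathbb E\big(\|\Pi x\|^2-1\big)^m\le100^{-m}.\tag{6}$$
For fully independent signs, $\|\Pi x\|^2-1$ is an average of $D$ independent centered variables with bounded subexponential norm. By Bernstein's inequality its $L_m$ norm is $O(\sqrt{m/D}+m/D)$. The left side of (6) is the expectation of a polynomial of degree $2m$ in the entries, so $2m$-wise independence suffices.

**Proof of Proposition 1.** For a fixed subspace $E$ of dimension at most $m$, let $\varepsilon_E$ be the supremum of $|\|\Pi x\|^2-1|$ over unit vectors $x\in E$. It is at most twice the maximum over a $1/4$-net of size at most $9^m$. Hence (6) gives
$$\|\varepsilon_E\|_{L_m}\le0.18.\tag{7}$$
We show that each of the following four events fails with probability at most $e^{-m}$, where (b) is conditional on (a), and (c) on (a) and (b).

*(a) The sketched covariance is at most $3I$.* Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}Z$. Let $E_0,E_1,\dots$ be spanned by consecutive groups of $m$ eigenvectors. By (2), $\sum_{i\ge0}\ell_{im+1}\le1+s/m\le2$. Therefore
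$$\|\operatorname{Cov}(\Pi Z)\|\le\sum_i\ell_{im+1}(1+\varepsilon_{E_i})\le2+\sum_i\ell_{im+1}\varepsilon_{E_i},$$
where the covariance is taken with $\Pi$ fixed. The last sum has $L_m$ norm at most $0.36$. It exceeds $1$ with probability at most $0.36^m\le e^{-m}$.

*(b) $\|y-\Pi\mu\|\le28$.* Fix $\Pi$ satisfying (a). For each unit $v$, Chebyshev's inequality gives $\mathbb P(|\langle\Pi(Z-\mu),v\rangle|>7)\le3/49<1/16$. So $|\operatorname{med}_v-\langle\Pi\mu,v\rangle|>7$ has probability at most $2^{4D}16^{-2D}=16^{-D}$. Except with probability $(5/16)^D\le e^{-m}$, this happens for no $v$ in the net. Then $|\langle y-\Pi\mu,v\rangle|\le14$ on the net, which gives the claim.

*(c) The average $\bar Z$ of the kept vectors satisfies $\|\Pi\bar Z-y\|\le\sqrt2K$.* The vectors of the second step are independent of $\Pi$ and $y$, so Example 1 applies.

*(d) $\varepsilon_E\le1/2$, where $E$ is the span of the $m$ vectors $Z_t-\mu$ of the second step.* This span is independent of $\Pi$. Apply (7) and Markov's inequality.

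Suppose that all four events hold. Since $\bar Z-\mu\in E$,
$$\|\bar Z-\mu\|\le\sqrt2\,\|\Pi(\bar Z-\mu)\|\le\sqrt2\,(\sqrt2K+30)\le\Delta_0 .$$
The total failure probability is at most $4e^{-18s}\le e^{-16s}$. ∎

**Proof of Proposition 2.** Write $\rho=\|c-\mu\|/\Delta_0$ and $h(\rho)=\min\{\rho-2,3\}$. The function $h$ is $1$-Lipschitz with values in $[-2,3]$. Primes denote values after the update.

Suppose first that $\|x-\mu\|\le\Delta_0$.

- If $W=0$, then $U=0$ and $U'\le-1$.
- If $W\ge1$ and $x$ is averaged in, then $\rho\le5$, so $U=W(\rho-2)$. Since $(W+1)\rho'\le W\rho+1$, we get $U'\le W\rho+1-2(W+1)=U-1$.
- If the counter is decremented, then $\rho>3$, so $U'=U-h(\rho)\le U-1$.

Now let $x$ be arbitrary. If $W=0$, then $U'\le3$. A decrement changes $U$ by $-h(\rho)\le2$. If $W\ge1$ and $x$ is averaged in, then $|\rho'-\rho|\le4/(W+1)$, so $U'\le(W+1)h(\rho)+4\le U+7$.

Finally, $U<0$ forces $h(\rho)<0$, that is, $\rho<2$. ∎

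**Proof of Theorem 1.** We may assume $s\le k$. Otherwise replace $s$ by $\lfloor k\rfloor$, for which $kr/s\le2r$.

Use $M=\lceil k/s\rceil$ windows with independent sketches. They need $N=M(m+4D)\le36(1+4C_0)k$ vectors. Form these by averaging disjoint batches of $\ell=\lfloor n/N\rfloor\ge n/(2N)$ samples. Measured in the unit
$$\sigma_0=\sigma\sqrt{\max\{1,r/s\}/\ell},$$
the batch means satisfy (2).

By Proposition 1, the probability that at least $M/9$ windows miss $\mu$ by more than $\Delta_0$ is at most
$$2^Me^{-16sM/9}\le e^{-sM}\le\delta .$$
Otherwise Proposition 2 gives $U\le-8M/9+7M/9=-M/9$ at the end of the vote. In the original units, the output $c$ then satisfies
$$\|c-\mu\|^2\le4\Delta_0^2\sigma_0^2=O\big(\sigma^2k\max\{1,r/s\}/n\big).$$
The memory holds one batch sum, the state of one window, and $(W,c)$. The bound in bits is proved in Appendix B. ∎

### A.2 Proofs from Section 5

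We use two published inequalities for the standard Gaussian measure.

- **Transportation** (Talagrand, 1996). Every law $\nu$ has a coupling of $Y\sim\nu$ with $\Gamma\sim\gamma$ such that $\mathbb E\|Y-\Gamma\|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.
- **Subadditivity** (Carlen and Cordero-Erausquin, 2009; Lehec, 2013). If $\pi_i$ are orthogonal projections and $c_i\ge0$ satisfy $\sum_ic_i\pi_i\preceq I$, then $\sum_ic_i\,\mathrm{KL}(\pi_i\nu\|\pi_i\gamma)\le\mathrm{KL}(\nu\|\gamma)$ for every law $\nu$. This is the entropy form of the geometric Brascamp–Lieb inequality.

The hypotheses of Theorem 2 give $2\le w\le\lambda$, $q\ge1$ and $r\ge16$. If $p<1$, then $w=\lambda$ and $\theta=1$. Moreover,
$$\theta^2p\ge\frac{\lambda k}{48\,n\log(2\lambda)},\qquad \frac{np}{w}\le\frac{k}{24\log(2\lambda)},\qquad q\le\frac{k}{24\log(2\lambda)}.\tag{8}$$
The first bound uses $w\le48n\log(2\lambda)/k$. The second is the definition of $p$. The third follows from $q\le r/(4\lambda^2)\le k/(96\lambda)$.

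**Proof of Lemma 2.** *Step 1: cancelling the drift.* Split the $b$ rows into $q$ groups of size $w$. A group contains exactly one outlier with probability
$$\frac1\lambda\Big(1-\frac1{\lambda w}\Big)^{w-1}\ge\frac1{2\lambda}.$$
Let $a\in\mathbb R^b$ be the vector of the values of $\alpha$, conditioned on this happening in every group. On each group, $a$ equals $\theta(\mathbf 1-we_i)$ with $i$ uniform, independently across groups. This vector has mean zero and second-moment matrix $\theta^2(wI-\mathbf 1\mathbf 1^\top)$. Hence
$$\mathbb E\,aa^\top\preceq\lambda I,\qquad \|a\|^2=q\lambda(w-1).$$
Put $t=\|a\|^2/r$. The choice of $q$ gives $0<t\le1/4$ and $rt^2\le q$. By Jensen's inequality,
$$\log Q_u^{\otimes b}(A)\ge-q\log(2\lambda)+\mathbb E_a\log\gamma(A-au^\top).\tag{9}$$

*Step 2: a fixed $a$.* Let $G$ have law $\gamma$ conditioned on $A$. Let $\nu_a$ be the law of $Y=G^\top a/\|a\|\in\mathbb R^r$. The vector $v=\|a\|u$ has law $N(0,tI)$, and the Gaussian change of measure gives
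$$\log\frac{\gamma(A-au^\top)}{\gamma(A)}=\log\int e^{\langle v,x\rangle}\,d\nu_a(x)-\frac{\|v\|^2}{2}.\tag{10}$$

The expectation of (10) depends only on the law of $v$, so we may couple $v$ with $Y$ as we like. Couple $Y$ with $\Gamma$ by the transportation inequality. Let $\Gamma'$ be a standard Gaussian vector independent of both, and set
$$v=t\,\Gamma+\sqrt{t(1-t)}\;\Gamma' .$$
Apply the Gibbs variational inequality to the conditional law of $Y$ given $v$, and average over $v$. With $I$ denoting mutual information, this gives
$$\mathbb E_v\log\int e^{\langle v,x\rangle}\,d\nu_a(x)\ge\mathbb E\langle v,Y\rangle-I(Y;v).$$
By data processing,
$$I(Y;v)\le I(\Gamma;v)=-\frac r2\log(1-t)\le\frac r2(t+t^2).$$
By the choice of coupling,
$$\mathbb E\langle v,Y\rangle=\frac t2\big(r+\mathbb E\|Y\|^2-\mathbb E\|Y-\Gamma\|^2\big)\ge\frac t2\big(r+\mathbb E\|Y\|^2\big)-t\,\mathrm{KL}(\nu_a\|\gamma).$$
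Substituting these bounds and $\mathbb E\|v\|^2=tr$ into (10), we obtain
$$\mathbb E_u\log\frac{\gamma(A)}{\gamma(A-au^\top)}\le t\,\mathrm{KL}(\nu_a\|\gamma)+\frac{rt^2}{2}+\frac t2\big(r-\mathbb E\|Y\|^2\big).\tag{11}$$

*Step 3: averaging over $a$.* The map $G\mapsto aa^\top G/\|a\|^2$ is an orthogonal projection of $\mathbb R^{b\times r}$, and $Y$ is an isometric coordinate on its range. Give this projection the weight $\mathbb P(a)\|a\|^2/\lambda$. Since $\mathbb E\,aa^\top\preceq\lambda I$, the weighted sum is at most the identity. The law of $G$ has relative entropy $\log(1/\gamma(A))$, so subadditivity yields
$$\mathbb E_a\big[t\,\mathrm{KL}(\nu_a\|\gamma)\big]\le\frac\lambda r\log\frac1{\gamma(A)} .$$
Define $\psi(G)=\frac t2\,\mathbb E_a\big[r-\|G^\top a\|^2/\|a\|^2\big]$, which has mean zero under $\gamma$. Now (9) and (11) give (4).

To get (5), multiply (4) by $\gamma(A_i)$ and sum over the cells of positive measure. The terms involving $\psi$ sum to zero. The entropy of the partition is at most $S$, and $\lambda S/r\le r/(2w^2\lambda^2)\le q$. The total is at most $q(\log(2\lambda)+3/2)\le\kappa$. ∎

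**Proof of Lemma 3.** Call $u$ *regular* if $1/2\le\|u\|^2\le3/2$. By Chebyshev's inequality this has probability at least $1-8/r\ge1/2$.

We have $\mathbb E\alpha=\theta(1-1/\lambda)\in[\theta/2,\theta]$ and $\operatorname{Var}\alpha\le1$. If $p=1$, the covariance of $P_u$ is $I+\operatorname{Var}(\alpha)uu^\top$. If $p<1$, then $\theta=1$, and the second-moment matrix of $P_u$ is $I+\mathbb E[\alpha^2]uu^\top\preceq I+2uu^\top$. In either case a regular $u$ gives covariance at most $4I$. The mean $\mu_u=\sqrt p\,(\mathbb E\alpha)\,u$ has norm at most $2\sqrt r$. So $P_u$ belongs to $\mathcal P(2,r,\sqrt r)$, as does $P_0$.

For regular $u$ we also have $\|\mu_u\|^2\ge\theta^2p/8>4\Delta^2$. An output of norm at most $\Delta$ is then a failure under $P_u$. Therefore $\mathbb E_{P_u}e^{V(z_J)}\le2\delta$, where the expectation now includes the seed and the active set. For other $u$ this expectation is at most $1$. Jensen's inequality gives
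$$\mathbb E\,U_0(z_0)\le\mathbb E_u\log\mathbb E_{P_u}e^{V(z_J)}\le\tfrac12\log(2\delta),$$
which is $1^\circ$. Property $2^\circ$ holds by definition.

For $3^\circ$, fix $z$. Let $A_{z'}$ be the set of blocks, rescaled by $\sqrt p$, that lead from $z_{j-1}=z$ to $z_j=z'$. Write $H_j(z',u)=\mathbb E_{P_u}[e^{V(z_J)}\mid z_j=z']\in[\delta,1]$. By concavity of the logarithm,
$$\begin{aligned}\log H_{j-1}(z,u)&=\log\sum_{z'}Q_u^{\otimes b}(A_{z'})\,H_j(z',u)\\&\ge\sum_{z'}\gamma(A_{z'})\Big[\log H_j(z',u)-\log\frac{\gamma(A_{z'})}{Q_u^{\otimes b}(A_{z'})}\Big].\end{aligned}\tag{12}$$
Average over $u$ and apply (5). ∎

**Proof of Theorem 2.** Suppose that $\Delta^2<\theta^2p/32$. Accuracy under $P_0$ gives $\mathbb E_{P_0}V(z_J)\ge-k\delta\ge-1/e$. Iterating Lemma 3, and using $\mathbb EJ\le np/b+1$, gives
$$\mathbb E_{P_0}V(z_J)\le\frac{\log2-k}{2}+\kappa\,\mathbb EJ\le\frac{\log2-k}{2}+3\log(2\lambda)\Big(\frac{np}{w}+q\Big).$$
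By (8), the last term is at most $k/4$. Hence $k<4$, which contradicts $k\ge24r/\lambda\ge96\lambda$.

So $\Delta^2\ge\theta^2p/32$. The theorem follows from (8) and $\sigma^2=4$. ∎

**Proof of Corollary 2.** The upper bound is Theorem 1 with $s=r$. For the lower bound, note that the target accuracy satisfies $\Delta^2\le2C\sigma^2k/n\le2\sigma^2$.

The ball of radius $6\Delta\le B\sigma$ contains at least $2^d$ points at mutual distance at least $3\Delta$. The point masses at these points belong to the class. Since $\delta<1/2$, some seed succeeds on more than half of them, and these need distinct final states. Hence $S^\star\ge d$.

Now choose an integer $\lambda\ge24$, depending only on $C$, with $\lambda/(6144\log(2\lambda))>2C$. If $r\ge\lambda^4$, Theorem 2 gives $S^\star>r^2/(2\lambda^5)$. If $r<\lambda^4$, then $S^\star\ge d\ge r^2/\lambda^4$. ∎

### A.3 Proofs from Section 6

**Proof of Proposition 3.** Fix the seed and the active set. Record the memory state at the end of each block in each pass. This transcript takes at most $2^{LJS}$ values and determines the output.

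The inputs that produce a given transcript form a product set $A_1\times\dots\times A_J$, because each recorded transition constrains only one block. Apply (4) to each factor, sum over the factors, and average over transcripts under $P_0$. The terms involving $\psi$ average to zero. The terms $\sum_j\log(1/\gamma(A_j))$ average to the entropy of the transcript, which is at most $LJS$.

So the relative entropy of the transcript under $P_0$ with respect to its law under $P_u$ is at most $J\kappa$, on average over $u$. Applying (12) once to the whole transcript gives
$$\mathbb E_{P_0}V\le\mathbb E_u\log\mathbb E_{P_u}e^{V}+J\kappa,$$
with $V$ evaluated at the final state. Average over the seed and the active set, bound the first term as in property $1^\circ$ of Lemma 3, and conclude as in the proof of Theorem 2. ∎

## B Finite-Precision Implementation

Take $\sigma=1$. Replace each sample $X$ by $0$ on the event $\mathcal E=\{\|X\|>B+Bdn\}$. Otherwise round its coordinates to multiples of $1/(nd)$. Call the result $\widetilde X$. Markov's inequality gives $\mathbb P(\mathcal E)\le(Bn)^{-2}$, and
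$$\widetilde X-\mu=(X-\mu)\mathbf 1_{\mathcal E^c}-\mu\mathbf 1_{\mathcal E}+e,\qquad\|e\|\le1/n .$$
The last two terms each have $L_2$ norm at most $1/n$. Also $\|\mathbb E(X-\mu)\mathbf 1_{\mathcal E}\|\le\sqrt{\mathbb P(\mathcal E)}\le1/n$. So the law of $\widetilde X$ lies in $\mathcal P(3,r,\infty)$, and its mean is within $3/n$ of $\mu$. Running the estimator on $\widetilde X$ changes only the constant in Theorem 1.

Store the batch sums, their images under the sign matrix $\sqrt D\,\Pi$, and the sum of the kept batches without normalization. Their entries are multiples of $1/(nd)$ of size polynomial in $ndB$, so they are stored exactly. The statistic $R$ can be computed from them and from $y$.

Only $y$ and $c$ need rounding, and both have polynomially bounded norm. Work in the unit $\sigma_0$. Round $y$ to within $2$, which the proof of Proposition 1 allows because it uses $30$ in place of $28$. After each update (3), round $c$ to within $\Delta_0/(10M)$. This adds at most $M/10$ in total to the function of Proposition 2, so its final value remains negative. Every register therefore needs $O(\log(ndB))$ bits.
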